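\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\indic}{{\bf 1}}

\title{Exponential Backoff with a Growing Population: The Critical Exponent of Implicit Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study exponential backoff on a slotted channel when saturated sources keep joining and never leave. After $x$ consecutive collisions a source transmits with probability $p_0\alpha^x$, where $p_0,\alpha\in(0,1)$ and $x$ is unbounded. Arrival times may be chosen by an adversary who observes the system. We prove that if the population at time $t$ is $t^{a+o(1)}$, with $0<a\le1$, then the fraction of busy slots converges almost surely to $\max(p_0,\alpha^{1-a})$. For $p_0>\alpha$, the implicit admission control performed by the protocol has the critical exponent $\nu=1-\log p_0/\log\alpha$. If $a<\nu$, one source at a time holds the channel and the collision rate vanishes. If $a>\nu$, the collision rate stays bounded away from zero. The goodput stays bounded away from zero if and only if $a<1$. No decoupling assumption is made.
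\end{abstract}

\section{Introduction}

Exponential backoff lets sources share a channel without knowing how many they are. Combes, Mathieu and Bonald~\cite{cmb} recently argued that its meta-stable regime acts as an \emph{implicit admission control}: most sources are pushed into very long backoff, which leaves the channel almost free of collisions. Their population is fixed. An admission controller, however, is judged by how it copes with newcomers. We therefore ask: \emph{how fast can sources join before implicit admission control breaks down, and what does the channel do beyond that point?}

Our main contribution is to answer this question in the model of~\cite{cmb}, with initial transmission probability $p_0$ and backoff rate $\alpha$, for any rule by which sources join and then stay forever. Suppose that $t^{a+o(1)}$ sources have joined by time $t$, with $0<a\le1$, and let
\begin{equation}
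\nu=1-\frac{\log p_0}{\log\alpha},
\end{equation}
which is positive exactly when $p_0>\alpha$. We prove that the occupancy converges almost surely to $\max(p_0,\alpha^{1-a})$, and that there are three regimes:
\begin{itemize}
\item if $a<\nu$, the collision rate vanishes and the goodput tends to $p_0$;
\item if $\nu<a<1$, the collision rate and the goodput are both bounded away from zero, and the limiting occupancy does not depend on $p_0$;
\item if $a=1$, the goodput vanishes.
\end{itemize}
Only the growth exponent matters, so bursts and adaptive timing cannot move these boundaries. The proof also shows that for $p_0>\alpha$ a fixed population of $N$ sources needs $N^{1/\nu+o(1)}$ slots for admission control to set in. At $a=\nu$ we determine the occupancy but not the collision rate.

Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:mf} isolates a part of the mean-field approximation that holds in the true system. Section~\ref{sec:closed} treats systems without arrivals, and Section~\ref{sec:general} states and proves the main results. Section~\ref{sec:num} gives examples and Section~\ref{sec:conclu} concludes.

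\section{Related work}\label{sec:rw}

Saturated sources are usually analyzed through the decoupling approximation of Bianchi~\cite{bianchi}. Under it, the stationary collision probability tends to $\alpha$ in large populations~\cite{kwak}, and a collision probability $q$ gives the access delay a power tail of exponent $\log q/\log\alpha$~\cite{cho}. The exponent $1-\nu$ is this tail exponent at $q=p_0$. A finer stationary approximation appears in~\cite{bbf}.

The closest works, \cite{cmb} and that of Barletta and Borgonovo~\cite{bb}, study the exact Markov chain with a fixed number of sources. The first gives stability conditions, introduces implicit admission control, and observes very slow transients in simulations. The second identifies $p_0<\alpha$ as the condition for ergodicity. It also reports capture by a group of several sources for some unstable parameters, whereas we find a single source at a time whenever $p_0>\alpha$. Neither treats a growing population, which requires estimates that are uniform in the number of sources. We do not use their theorems.

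Arrivals have mostly been studied for users who leave after one packet. With Poisson arrivals, Aldous~\cite{aldous} proved that binary exponential backoff is unstable, and Goldberg and Lapinskas~\cite{gl} proved the same for every backoff protocol. Adversarial arrivals are considered in~\cite{bender}. Our setting lies between a fixed population and linear growth, and our sources never leave.

Several of our tools are borrowed. Potentials built from inverse transmission probabilities appear in~\cite{hlr}. We use the rising sun argument of Riesz~\cite{riesz} and a standard square-function estimate. Combining compactness with the rigidity of a limit equation, and iterating over scales, is familiar from homogenization~\cite{al}.

\section{Model}\label{sec:model}

\subsection{Exponential Backoff with Arrivals}

Fix $p_0,\alpha\in(0,1)$. In slot $t=0,1,\dots$ a finite number $N(t)\ge1$ of sources is present. Source $i$ has a \emph{level} $X_i(t)\in\{0,1,\dots\}$ and transmits with probability $p_i=p_0\alpha^{X_i}$. We write $Z_i(t)=1$ if it does and $Z_i(t)=0$ otherwise. A source that transmits alone succeeds and returns to level $0$. If several transmit, each of them moves up one level. After the slot, $N(t+1)-N(t)\ge0$ new sources join at level $0$.

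The arrival rule is arbitrary but cannot see the future. Formally, there is a filtration $(\cF_t)$ such that $N(t)$, $X(t)$ and $Z(t-1)$ are $\cF_t$-measurable and, given $\cF_t$, the $Z_i(t)$ are independent with means $p_i(t)$. In an \emph{open system}, all sources present at time $0$ are at level $0$. In a \emph{closed system} there are no arrivals, and the initial state is arbitrary. Statements in Sections~\ref{sec:model} and~\ref{sec:mf} apply to both.

Constants $c,C$ may depend on $p_0,\alpha$ and on the fixed parameters of an argument. They never depend on the horizon $T$, the state, the number of sources or the arrival rule. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(T^{-m})$ for every $m$, with the same uniformity.

\subsection{Performance Metrics}

For a sequence $Y$, let $\bar Y(T)=\frac1T\sum_{t<T}Y(t)$. Let $O(t)$ and $R(t)$ indicate that slot $t$ carries at least one and exactly one transmission. Then $\bar O$ is the \emph{occupancy}, $\bar R$ the \emph{goodput} and $\bar O-\bar R$ the \emph{collision rate}. Define
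\[
G=\sum_ip_i,\qquad B=1-\prod_i(1-p_i),\qquad s_i=\frac{p_i(1-B)}{1-p_i},\qquad S=\sum_is_i .
\]
Here $s_i$ is the probability that source $i$ succeeds, and $B,S$ are the conditional means of $O,R$. By Azuma's inequality, $|\bar O-\bar B|+|\bar R-\bar S|\le T^{-1/3}$ w.o.p.

Let $h$ be a source of lowest level and $G'=G-p_h$. The following bounds are elementary:
\begin{equation}\label{eq:basic}
\begin{gathered}
\max\{1-G,(1-p_0)^{G/p_0}\}\le1-B\le e^{-G},\\
G(1-B)\le S\le\frac{G(1-B)}{1-p_0},\qquad B-S\le GG'.
\end{gathered}
\end{equation}
We measure the distance to perfect admission control by
\[
\Delta=\min(1,G')\ \text{ if }X_h=0,\qquad\Delta=1\ \text{ otherwise}.
\]
Thus $\Delta$ is small when one source is at level $0$ and all the others together are almost silent. We have $|B-p_0|\le\Delta$ and $|S-p_0|\le\Delta$.

\subsection{Drift and Averaging}

Let $\cL V$ be the expected change of a function $V$ of the state in one slot, before arrivals. Put $W_i=1/p_i$, $w_k=\alpha^{-k}/p_0$ and $\kappa=1/\alpha-1/p_0$. A transmission of source $i$ collides with probability $q_i=B-s_i$. Hence
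\begin{equation}\label{eq:W}
\cL W_i=\frac{q_i}{\alpha}-1+\frac{s_i}{p_0}=\frac B\alpha-1-\kappa s_i .
\end{equation}

\begin{lem}\label{le:G}
There is $c>0$ such that
\begin{equation}\label{eq:invG}
\cL(1/G)\le\alpha^{-1}\min(G',1/G)-c\,\indic\{X_h\ge1,\ G'\le1/2\}.
\end{equation}
For each $m\ge1$, $\sum_{t\le T}\EE\,G(t)^{-m}\le C_m(T+G(0)^{-m-1})$. In particular, if $G(0)\ge p_0$ and $\delta>0$, then w.o.p.\ $G(t)\ge T^{-\delta}$ for all $t\le T$.
\end{lem}

{\bf Proof:} Only collisions decrease $G$. They have probability at most $\min(GG',1)$ and multiply $G$ by at least $\alpha$. If $X_h\ge1$ and $G'\le1/2$, a success has probability at least $G(1-p_0)/2$. It increases $G$ by at least $p_0(1-\alpha)$, so it decreases $1/G$ by at least $p_0(1-\alpha)/(2G)$. This proves~\eqref{eq:invG}.

Let $V=G^{-m-1}$. If $G\le p_0/2$, a success has probability at least $G/2$ and at least halves $V$, so $\cL V\le\alpha^{-m-1}G^2V-GV/4$. This is at most $-G^{-m}/8$ for small $G$. Hence $\cL V\le C-G^{-m}/8$ in every state. Arrivals decrease $V$, so summing over time gives the moment bound. The last claim follows from Markov's inequality. \qed

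\begin{lem}\label{le:blocks}
Let $\varphi$ be a function of the state with $|\varphi|\le1$, and let $\epsilon>0$. Suppose that $\EE\bar\varphi(\ell)\le\epsilon$ for every closed system started in a set $\mathcal A$. Fix $n$ consecutive blocks of $\ell$ slots, and let $\beta$ be the fraction of them that start outside $\mathcal A$ or contain an arrival. With probability at least $1-e^{-\epsilon^2n/2}$, the average of $\varphi$ over these blocks is at most $2\epsilon+2\beta$.
\end{lem}

{\bf Proof:} In block $j$, run a closed system that follows the real one until the first arrival and then uses fresh randomness. Let $Y_j$ be its average of $\varphi$ if the block starts in $\mathcal A$, and $0$ otherwise. Given the past, $Y_j\in[-1,1]$ has mean at most $\epsilon$. It equals the real block average except in $\beta n$ blocks. Apply the Azuma--Hoeffding inequality to $\sum_jY_j$. \qed

\section{Mean-Field Approximation}\label{sec:mf}

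\subsection{A Heuristic Prediction}

Given a horizon $T$, let $K$ be the smallest $k\ge1$ with $w_k\ge4T$, so that $\alpha^{-K}$ is of order $T$. Levels far above $K$ are unlikely to be reached by time $T$. If transmissions collided with a constant probability $q>\alpha$, the number of sources at level $k\le K$ would be proportional to $(q/\alpha)^k$. With about one source at level $0$ and $T^a$ in total, this suggests $q=\alpha^{1-a}$.

We will see that this prediction is wrong when $\alpha^{1-a}<p_0$. The rest of this section proves what survives of it. At most times and most well-populated scales, the ratio between successive scales is determined by the recent occupancy.

\subsection{Exact Equations}

Define
\[
F_k=\sum_i\min(1,w_k/W_i),\qquad U_k=\sum_i(1-W_i/w_k)^+ .
\]
Up to constants, $F_k$ is the expected number of present sources that transmit in the next $w_k$ slots. Let $M_k$ be the number of sources of level less than $k$. Source by source, we check that $F_0=G/p_0$ and that for $k\ge1$
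\begin{equation}\label{eq:alg}
\begin{gathered}
\alpha F_k\le F_{k-1}\le F_k,\qquad0\le U_{k-1}\le U_k\le F_k,\\
F_{k-1}-\alpha F_k=(1-\alpha)M_k=U_k-\alpha U_{k-1}.
\end{gathered}
\end{equation}
By~\eqref{eq:W}, a source of level less than $k$ contributes $1-B/\alpha+\kappa s_i$ to $w_k\cL U_k$. Any other source contributes $s_i(w_k-w_0)=(1-B)w_k/W_i+O(s_i)$, because $s_i=p_i(1-B+s_i)$. Since $S\le1$, summing gives
\begin{equation}\label{eq:U}
w_k\cL U_k=F_k-\frac B\alpha F_{k-1}+O(1).
\end{equation}

\begin{lem}\label{le:conc}
For all $k\ge1$ and $t\ge0$ there is an event $\cE_k(t)$, of probability at least $1-Ce^{-k^{3/2}/2}$, on which the following holds. Let $1\le j\le2k$ and $(t-kw_k)^+\le t_1\le t_2\le t$. Put $A=N(t_2)-N(t_1)$ and $\Sigma=w_j^{-1}\sum_{r=t_1}^{t_2-1}F_j(r)$. Then
\begin{equation}\label{eq:E1}
|F_j(t_2)-F_j(t_1)-A|\le2\Sigma+k^{7/4},
\end{equation}
\begin{multline}\label{eq:E2}
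\Big|U_j(t_2)-U_j(t_1)-(1-\alpha^j)A-\frac1{w_j}\sum_{r=t_1}^{t_2-1}\Big(F_j-\frac B\alpha F_{j-1}\Big)(r)\Big|\\
\le Ck^{-1/4}(\Sigma+k^2)+C\,\frac{t_2-t_1}{w_j}.
\end{multline}
If moreover $t_2-t_1\le w_j/4$, then
\begin{equation}\label{eq:double}
\max_{[t_1,t_2]}F_j\le2\min_{[t_1,t_2]}F_j+2A+2k^{7/4}.
\end{equation}
\end{lem}

{\bf Proof:} An arrival adds $1$ to $F_j$ and $1-\alpha^j$ to $U_j$. Apart from arrivals, $F_j$ changes in one slot by at most $\xi_1=\sum_{X_i\ge j}Z_i$, and $U_j$ changes by $\xi_3-\xi_2$, where
\[
\xi_2=\sum_{X_i<j}Z_i\frac{(1-\alpha)W_i}{\alpha w_j},\qquad
\xi_3=R\sum_iZ_i\frac{\min(W_i/\alpha,w_j)-w_0}{w_j}.
\]
Given the past, each $\xi\in\{\xi_1,\xi_2,\xi_3\}$ is a sum of independent $[0,1]$-valued variables (a single one for $\xi_3$). Its conditional mean $\hat\xi$ is at most $F_j/(\alpha w_j)$, and $\hat\xi_1\le F_j/w_j$. Thus $\EE(e^{\theta\xi}\mid\cF_r)\le e^{(\theta+\theta^2)\hat\xi}$ for $|\theta|\le1$. With $\theta=\pm k^{-1/4}$ and sums over $t_1\le r<t_2$, we get
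\[
\PP\Big(\Big|\sum(\xi-\hat\xi)\Big|\ge k^{-1/4}\Big(\sum\hat\xi+k^2\Big)\Big)\le2e^{-k^{3/2}}.
\]
There are $e^{O(k)}$ choices of $(j,t_1,t_2)$. A union bound and~\eqref{eq:U} give~\eqref{eq:E1} and~\eqref{eq:E2}. For~\eqref{eq:double}, apply~\eqref{eq:E1} between a minimum and a maximum point, where $2\Sigma\le\frac12\max F_j$. \qed

\subsection{Local Validity of the Approximation}

Let $Q_k=\alpha F_k/F_{k-1}$. A profile proportional to $(q/\alpha)^k$ has $Q_k=q$.

\begin{prop}\label{pr:local}
For every $\epsilon>0$ there is an integer $L$ with the following property. Let $k\ge L$, $t\ge Lw_k$ and $q\in[0,1]$. Suppose that $\cE_k(t)$ holds, that $F_k(t)\ge k^2$, that $N(t)-N(t-\lfloor Lw_k\rfloor)\le F_k(t)/L$, and that
\begin{equation}\label{eq:flat}
\Big|\sum_{r=t-n}^{t-1}(B(r)-q)\Big|\le\frac{w_k}L\quad\text{for all }n\le Lw_k .
\end{equation}
Then $|Q_k(t)-q|\le\epsilon$.
\end{prop}

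{\bf Proof:} \underline{Step 1: Limit equations.} Suppose there is a counterexample for each $L$. Along a subsequence, $q$ converges to a limit, again called $q$. For $j\in\mathbb Z$ and $\tau\le0$, consider $F_{k+j}$ and $U_{k+j}$ at time $t+\lceil\tau w_k\rceil$, divided by $F_k(t)$. By~\eqref{eq:alg} and~\eqref{eq:double}, these functions of $\tau$ are bounded on compact sets. There, the arrivals, the term $k^{7/4}$ in~\eqref{eq:E1} and the right side of~\eqref{eq:E2} are $o(F_k(t))$. So the increments of the functions are $O(|\tau-\tau'|)+o(1)$.

Along a further subsequence they converge locally uniformly, for every $j$, to locally Lipschitz functions $f_j,u_j$ on $(-\infty,0]$. These satisfy~\eqref{eq:alg} (omitting $M_k$) and $f_0(0)=1$. By~\eqref{eq:flat}, the rescaled $B$ converges weakly to $q$. Therefore $|f_j'|\le2\alpha^jf_j$ almost everywhere, and
\begin{equation}\label{eq:limit}
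\alpha^{-j}u_j'=f_j-\frac q\alpha f_{j-1}=(1-q)f_j-\frac q\alpha u_j+qu_{j-1}.
\end{equation}
It suffices to prove that $u_0$ is constant. Indeed~\eqref{eq:limit} then gives $\alpha f_0(0)/f_{-1}(0)=q$, a contradiction.

\underline{Step 2: Extreme values of $q$.} Let $l\ge j$ be minimal with $\alpha^l|\tau|\le1$. Then $f_l(\tau)/f_l(0)\in[e^{-2},e^2]$ and $\alpha^{l-j}f_l\le f_j\le f_l$, so
\begin{equation}\label{eq:growth}
c_j(1+|\tau|)^{-1}\le f_j(\tau)\le C_j(1+|\tau|).
\end{equation}
If $q<\alpha$, then $u_0'\ge(1-q/\alpha)f_0$ has infinite integral over $(-\infty,0]$. This is impossible because $u_0\ge0$. If $q=1$, then $u_0'\le-(1/\alpha-1)u_0$, and~\eqref{eq:growth} forces $u_0=0$.

\underline{Step 3: Maximum principle.} Let $\alpha\le q<1$. Integrating $\alpha^{-j}u_j'\ge(1-q)f_j-u_j/\alpha$ over $[\tau-\alpha^{-j},\tau]$ gives $u_j\ge(1-q)e^{-2-1/\alpha}f_j$. Hence $\log u_j$ and $\log f_j$ are $C\alpha^j$-Lipschitz. Fix $\tau_1,\tau_2\le0$ and $\delta>0$, put
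\[
V_j(\tau)=u_j(\tau+\tau_1)-(1+\delta)u_j(\tau+\tau_2),
\]
and define $\Phi_j$ from $f_j$ in the same way. By the Lipschitz bounds, there is $J$ such that $V_j,\Phi_j\le0$ everywhere for all $j\ge J$. Let $z=\sqrt\alpha$ and
\[
\lambda_0=\frac qz+(1-q)\frac{(1-\alpha^2)z}{1-\alpha z},\qquad\lambda_1=\frac q\alpha+\alpha(1-q).
\]
Then $\lambda_1-\lambda_0=\frac{(z-\alpha)(q-\alpha z)}{\alpha z(1-\alpha z)}>0$. Put $\gamma=\alpha^J(\lambda_1-\lambda_0)/2$ and
\[
m=\sup_{j,\tau}z^{-j}e^{\gamma\tau}V_j(\tau)^+ .
\]
This is finite by~\eqref{eq:growth}, since $z^{-j}u_j\le z^{-J}f_J$ for $j\le J$. The identity in~\eqref{eq:alg} gives
\[
\Phi_j+\alpha V_j=\alpha(\Phi_{j+1}+\alpha V_{j+1})+(1-\alpha^2)V_{j+1}.
\]
By downward induction from $J$, we get $\Phi_j+\alpha V_j\le\frac{(1-\alpha^2)z}{1-\alpha z}\,mz^je^{-\gamma\tau}$. Now~\eqref{eq:limit} yields
\[
\alpha^{-j}V_j'+\lambda_1V_j=(1-q)(\Phi_j+\alpha V_j)+qV_{j-1}\le\lambda_0mz^je^{-\gamma\tau}.
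\]
Integrate from $-\infty$, where the boundary term vanishes by~\eqref{eq:growth}. For $j<J$,
\[
z^{-j}e^{\gamma\tau}V_j(\tau)\le\frac{\lambda_0m}{\lambda_1-\gamma\alpha^{-j}}\le\frac{2\lambda_0}{\lambda_0+\lambda_1}\,m .
\]
Hence $m=0$ and $u_0(\tau_1)\le(1+\delta)u_0(\tau_2)$. As $\tau_1,\tau_2,\delta$ were arbitrary, $u_0$ is constant. \qed

\subsection{Typical Times and Scales}

We do not need to understand the dynamics of $B$ to use~\eqref{eq:flat}, because a bounded sequence cannot oscillate at many scales at once. Let $b_k(t)$ be the average of $B$ over the $\lceil w_k\rceil$ slots before $t$. Put
\[
A(t)=N(t)-N(0),\qquad\vartheta_k(t)=k^2+K^2A(t)w_k/T,
\]
and $\cT=\{1\le t\le T:A(t)\le T^2\}$. Given a \emph{tolerance} $\epsilon>0$, let $D(t)$ count the scales $1\le k\le K$ for which $F_k(t)\ge\vartheta_k(t)$ and either $t<w_k$ or $|Q_k(t)-b_k(t)|>\epsilon$.

\begin{lem}\label{le:typical}
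We have $\EE\sum_{t\in\cT}D(t)\le CT$. Moreover, w.o.p., $\cE_k(t)$ holds for all $t\le T$ and $K^{3/4}\le k\le K$, and $D(t)\le K^{7/8}$ for all but $o(T)$ times $t\in\cT$.
\end{lem}

{\bf Proof:} Take $L$ from Proposition~\ref{pr:local}. At most $CT$ pairs $(t,k)$ have $k<L$, $w_k<4L$ or $t<Lw_k$, and we discard them.

Extend $B$ by zero outside $[0,T)$. Averaging over the previous $n$ slots has a Fourier multiplier $\chi_n$ with $|\chi_n(\omega)-1|\le n|\omega|$ and $|\chi_n(\omega)|\le\pi/(n|\omega|)$ on $[-\pi,\pi]$. So for fixed $y>0$, the sum $\sum_k|\chi_{\lceil yw_k\rceil}-\chi_{\lceil w_k\rceil}|^2$ is bounded in $\omega$. By Plancherel's identity, for all but $CT$ pairs, the average over $\lceil yw_k\rceil$ slots is within $1/(4L^2)$ of $b_k(t)$ for every $y\in\{i/(4L):1\le i\le4L^2\}$. Each $n\le Lw_k$ is within $w_k/(2L)$ of one of these lengths, so~\eqref{eq:flat} holds with $q=b_k(t)$.

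Next let $n=\lfloor Lw_k\rfloor$. If $A(t)-A(t-n)>\vartheta_k(t)/L$, then
\[
\log\frac{1+A(t)}{1+A(t-n)}\ge\frac{K^2w_k}{2LT}.
\]
These logarithms sum over $t\in\cT$, $t\ge n$, to at most $n\log(1+T^2)$. So this happens at most $CT/K$ times for each $k$.

By Proposition~\ref{pr:local}, $\sum_{t\in\cT}D(t)$ is therefore at most $CT$ plus the number of pairs for which $\cE_k(t)$ fails. Lemma~\ref{le:conc} gives the first two claims. The second makes the sum $O(TK^{3/4})$, which gives the third. \qed

\begin{lem}\label{le:chain}
(i) Let $\rho>1$, $t\in\cT$ and $K'\le K$. Suppose that $b_k(t)\le\alpha\rho-\epsilon$ whenever $w_k\le t$, and that $F_k(t)\ge2K^2A(t)w_k/T$ for $k\le K'$. Then
\[
F_k(t)\le C(1+F_0(t))\,\alpha^{-D(t)}\rho^k\quad\text{for }k\le K'.
\]
(ii) Let $0<a<1$ and $\alpha^{-a}<\rho<1/\alpha$. There is $\theta\in(0,\frac{1-a}2)$ such that the following holds for $k_1=\lfloor\theta K\rfloor$, large $T$ and $1\le t\le T$. If $N(t)\le T^a$, $D(t)\le K^{7/8}$, and $b_k(t)\ge\alpha\rho+\epsilon$ for all $k>k_1$ with $w_k\le t$, then $F_{k_1}(t)\le2K^2$.
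\end{lem}

{\bf Proof:} (i) Let $l$ be the largest index up to $k$ with $F_l<2l^2$, or $l=0$ if there is none. For $l<j\le k$ we have $F_j\ge\vartheta_j$. So $F_j/F_{j-1}\le\rho$, except at $D(t)$ scales or fewer, where the ratio is at most $1/\alpha$. Finally $2l^2\le C\rho^l$.

(ii) Choose $\theta$ so that also $\rho^{1-2\theta}>\alpha^{-a}$. Let $l$ be the smallest index in $[k_1,K]$ with $F_l<\vartheta_l$, or $l=K$ if there is none. In both cases $F_l\le K^2+CK^2T^a\rho^{l-K}$. Also $F_{k_1}\le F_l\min(1,\rho^{D(t)+k_1-l})$. Hence $F_{k_1}\le K^2+CK^2T^a\rho^{D(t)+k_1-K}\le2K^2$. \qed

\medskip
For $q\in[0,1]$, call $t\in[1,T]$ \emph{$q$-low} if the average of $B$ over $[t-n,t)$ is at most $q$ for every $1\le n\le t$. Call it \emph{$q$-high} if all these averages are at least $q$. The $q$-low times are those at which $\sum_{r<t}(q-B(r))$ equals its running maximum. This sum has steps of size at most $1$. Arguing symmetrically for $q$-high times, we obtain the rising sun inequalities
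\begin{equation}\label{eq:sun}
\#\{q\text{-low times}\}\ge T(q-\bar B(T)),\qquad\#\{q\text{-high times}\}\ge T(\bar B(T)-q).
\end{equation}

\section{Long-Term Behavior: The Case of a Closed System}\label{sec:closed}

\subsection{A Floor on the Occupancy}

Theorem~\ref{th:floor} is the reason why the mean-field prediction fails. For $p_0>\alpha$, no crowd can keep the channel less busy than a single source would.

\begin{thm}\label{th:floor}
Let $p_0>\alpha$. As $T\to\infty$, we have $\EE\bar B(T)\ge p_0-o(1)$, uniformly over all closed systems with $G(0)\ge T^{-1/2}$, whatever their number of sources.
\end{thm}

We first show that when few sources are active, one of them captures the channel. We then show that capture sustains itself if the other sources are spread thinly enough over the levels. Finally, an occupancy below $p_0$ would create exactly such a spread, so that a single lucky fluctuation would end it.

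\subsection{Few Active Sources}

Call a state \emph{$\ell$-sparse} if $F_k\le\log^3\ell$ for some $k$ with $w_k\ge\ell$.

\begin{lem}\label{le:sparse}
As $\ell\to\infty$, uniformly over closed systems started in an $\ell$-sparse state:
\begin{itemize}
\item[(i)] $\EE\bar B(\ell)\le\max(p_0,\alpha)+o(1)$;
\item[(ii)] if $p_0>\alpha$ and $G(0)\ge\ell^{-1/2}$, then $\EE\bar\Delta(\ell)=o(1)$.
\end{itemize}
\end{lem}

{\bf Proof:} \underline{Step 1: Logarithmic drift.} We may take $k$ minimal with $w_k\ge\ell$. Let $\phi_{ij}=w_j/(w_j+W_i)$ and $H_j=\sum_i\phi_{ij}$, so that $F_j/2\le H_j\le F_j$. For $j\ge1$, a direct computation and $q_i=B-s_i$ give
\[
w_j\cL\phi_{ij}=\phi_{ij}-\frac{q_i}\alpha\phi_{i,j-1}-\frac{s_i}{p_0}\,\frac{w_j}{w_j+w_0}\le(1+\kappa s_i)\phi_{ij}-\frac B\alpha\phi_{i,j-1}.
\]
In particular $\EE H_k(t)\le C\log^3\ell$ for $t\le\ell$. Put $d=B/\alpha-1-\kappa^+s_h$. Using $s_i\le s_h$, the concavity of the logarithm and $y\ge1+\log y$, we obtain
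\[
w_j\cL\log H_j\le-d+\frac B\alpha\log\frac{H_j}{H_{j-1}}.
\]
Since $H_0\ge B/2$, summing over $1\le j\le k$ gives
\begin{equation}\label{eq:logsum}
kd\le\frac{1+\log(1+H_k)}\alpha-\sum_{j=1}^kw_j\cL\log H_j .
\end{equation}
By convexity of $1/y$,
\[
\frac{H_j(0)}{H_j(\ell)}\le\sum_i\frac{\phi_{ij}(0)}{H_j(0)}\,\frac{w_j+W_i(\ell)}{w_j+W_i(0)},
\]
which has mean at most $1+C\ell/w_j$ by~\eqref{eq:W}. Also $\sum_{j\le k}w_j\log(1+C\ell/w_j)\le C\ell$. Averaging~\eqref{eq:logsum} over time therefore yields
\begin{equation}\label{eq:d}
\EE\bar d(\ell)\le C\log\log\ell/\log\ell .
\end{equation}
As $s_h\le B$, we have $d\ge B/\max(p_0,\alpha)-1$, which proves (i).

\underline{Step 2: The lowest level.} Now let $\kappa>0$, so that $d=\cL W_h$. When a source other than $h$ succeeds, $W_{\min}=\min_iW_i$ drops to $w_0$ while $W_h$ is unchanged. Hence
\[
\cL W_{\min}\le d-(W_h-w_0)\sum_{i\ne h}s_i\le d-(1-\alpha)Y,
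\]
where $Y=(1-B)G'\indic\{X_h\ge1\}$. Since $G\le\max(p_h,1/w_k)F_k$, our assumptions give $W_{\min}(0)\le\ell^{1/2}\log^3\ell$ for large $\ell$. With~\eqref{eq:d}, we get $\EE\bar Y(\ell)=o(1)$.

\underline{Step 3: Classes of states.} Fix a small $\delta>0$. Let $\mu_1,\dots,\mu_4$ be the expected fractions of time spent in
\begin{align*}
\cS_1&=\{G'<\delta,\ X_h=0\},&\cS_2&=\{G'<\delta,\ X_h\ge1\},\\
\cS_3&=\{\delta\le G'\le1/\delta\},&\cS_4&=\{G'>1/\delta\}.
\end{align*}
In $\cS_3$, if $X_h\ge1$ then $Y\ge c_\delta$ by~\eqref{eq:basic}. If $X_h=0$, at most $1+1/(\delta p_0)$ sources are at level $0$, so a collision involving all of them has probability at least $c_\delta$. After it, $X_h\ge1$ and $\alpha\delta\le G'\le1/\delta$, so again $Y\ge c_\delta$. Hence $\mu_3=o(1)$.

Averaging~\eqref{eq:invG} now gives $\mu_2\le C\delta+o(1)$, with $C$ independent of $\delta$. By~\eqref{eq:W}, we have $d\ge-1$ everywhere, $d=q_h(1/\alpha-1)\ge0$ on $\cS_1$, and $d\ge(1/\alpha-1)/2$ on $\cS_4$ for small $\delta$. So~\eqref{eq:d} gives $\mu_4\le C\delta+o(1)$. Finally $\EE\bar\Delta\le\delta+\mu_2+\mu_3+\mu_4$, and $\delta$ is arbitrary. \qed

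\subsection{Persistence of Capture}

\begin{lem}\label{le:persist}
Let $1<\rho<p_0/\alpha$, $\Gamma\ge1$ and $\delta>0$. There is $\zeta\in(0,1)$, independent of $T$, with the following property. If a closed system starts with $\Delta\le\zeta$ and $F_k\le2\Gamma\rho^k$ for all $k\le K$, then with probability at least $1-\delta$ we have $\bar\Delta(t)\le\delta$ for all $1\le t\le T$.
\end{lem}

{\bf Proof:} \underline{Step 1: Calm times.} Choose $\rho'\in(\rho,p_0/\alpha)$ and $\theta\in(0,1/4)$ with $\rho<(\rho')^{1-3\theta}$. Take $L$ from Proposition~\ref{pr:local} with $\epsilon=p_0-\alpha\rho'$. We may assume $\delta\le1/(2L^2)$. Let $\ell(t)=\lfloor t^\theta\rfloor$, and call $t\ge1$ \emph{calm} if the average of $\Delta$ over the $\ell(t)^2$ slots before $t$ is at most $\delta$. If all times up to $t$ are calm, chaining these windows backwards gives $\bar\Delta(t)\le\delta$ and
\begin{equation}\label{eq:calm}
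\sum_{r=t-n}^{t-1}\Delta(r)\le\delta(n+\ell(t)^2)\quad\text{for all }n\le t.
\end{equation}
Let $\tau$ be the first time that is not calm.

\underline{Step 2: Late failures.} We show that $\PP(\tau=t)\le t^{-2}$ for $t_0\le t\le T$, where $t_0$ does not depend on $\zeta$ or $T$. Write $\ell=\ell(t)$. Let $k_2$ be the largest $k$ with $Lw_k\le t/2$, and let $k_1=\lceil3\theta k_2\rceil$. For large $t$ we have $w_{k_1}\ge\ell^2$. By Lemmas~\ref{le:G} and~\ref{le:conc}, outside an event of probability $O(t^{-3})$, both $G(t')\ge\ell^{-1/2}$ and $\cE_k(t')$ hold for all $t'\le t$ and $k_1\le k\le k_2$.

Assume this and $\tau=t$, and let $t-\ell^2\le t'<t$. A bounded number of applications of~\eqref{eq:double}, starting at time $0$, gives $F_{k_2}(t')\le C\rho^{k_2}$. For $k_1<k\le k_2$, \eqref{eq:calm} implies~\eqref{eq:flat} at time $t'$ with $q=p_0$. By Proposition~\ref{pr:local}, either $F_k(t')<k^2$ or $F_{k-1}(t')\le F_k(t')/\rho'$. Thus, for large $t$,
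\[
F_{k_1}(t')\le\max\big(k_2^2,\ C\rho^{k_2}(\rho')^{k_1-k_2}\big)=k_2^2\le\log^3\ell .
\]
So each of the $\ell$ blocks of length $\ell$ before $t$ starts in a state covered by Lemma~\ref{le:sparse}(ii). By Lemma~\ref{le:blocks}, the probability that this happens and $t$ is not calm is at most $e^{-c\ell}$.

\underline{Step 3: Early failures.} Increase $t_0$ so that $\sum_{t\ge t_0}t^{-2}\le\delta/2$, and take $\zeta=\delta/(2t_0)$. With probability at least $1-\delta/2$, no source other than $h$ transmits before $t_0$. The state then stays unchanged, and $\tau>t_0$. \qed

\subsection{Proof of the Floor}

Fix $q\in(\alpha,p_0)$, a tolerance $\epsilon$ with $\rho=(q+\epsilon)/\alpha<p_0/\alpha$, and $\delta\in(0,p_0-q)$. We bound the expected number of $q$-low times.

\underline{Step 1: Most low times are seeds.} Call a state a \emph{seed} if $G\ge1/\Gamma$ and $F_k\le\Gamma\rho^k$ for all $k\le K$. At a $q$-low time $t$ we have $B(t-1)\le q$, so $F_0(t)\le C$ by~\eqref{eq:basic}. Since $A(t)=0$, Lemma~\ref{le:chain}(i) gives $F_k(t)\le C\alpha^{-D(t)}\rho^k$ for $k\le K$. By Lemmas~\ref{le:G} and~\ref{le:typical}, both $\sum_t1/G(t)$ and $\sum_tD(t)$ have mean at most $CT$. We can thus fix $\Gamma$ so that, on average, at most $\delta T$ times are $q$-low without being seeds.

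\underline{Step 2: Seeds lead to capture.} Call a state \emph{locked} if it satisfies the hypothesis of Lemma~\ref{le:persist}. Choose $k_*$ with $\Gamma\rho^{k_*}/w_{k_*}<\min(\zeta,1/\Gamma,1/2)$, and let $T$ be so large that $K\ge k_*$. In a seed, the transmission probabilities of the sources of level at least $k_*$ sum to at most $F_{k_*}/w_{k_*}<\min(G,1/2)$. So the set $\mathcal U$ of the other sources is nonempty. It has at most $\Gamma\rho^{k_*}$ elements.

Consider the following scenario for the next $k_*+1$ slots. The sources outside $\mathcal U$ stay silent. All those in $\mathcal U$ transmit in each of the first $k_*$ slots, and exactly one transmits in the last. This has probability at least a constant $c>0$. It leaves one source at level $0$ and all others at level at least $k_*$. Then $G'\le\Gamma\rho^{k_*}/w_{k_*}\le\zeta$, and no $F_k$ has increased by more than $1$, so the state is locked.

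Let $\sigma$ be the first time at which the state is locked. We have shown that
\[
c\,\PP(X(t)\text{ is a seed},\ t<\sigma)\le\PP(t<\sigma\le t+k_*+1).
\]
So the expected number of seed times before $\sigma$ is at most $(k_*+1)/c$.

\underline{Step 3: Conclusion.} Given $\sigma\le T$, Lemma~\ref{le:persist} and the strong Markov property show that, with probability at least $1-\delta$, the average of $B$ over $[\sigma,t)$ is at least $p_0-\delta>q$ for all $t\in(\sigma,T]$. No such $t$ is then $q$-low. The expected number of $q$-low times is therefore at most $2\delta T+C$. By~\eqref{eq:sun}, $\EE\bar B(T)\ge q-2\delta-C/T$. Letting $T\to\infty$, $\delta\to0$ and $q\to p_0$ proves Theorem~\ref{th:floor}. \qed

\section{Long-Term Behavior: General Case}\label{sec:general}

\subsection{The Critical Exponent}

For an open system, let $a_-$ and $a_+$ be the lower and upper limits of $\log N(t)/\log t$. They may be random. Put
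\[
\Omega(a)=\min\{1,\max(p_0,\alpha^{1-a})\},
\]
and note that $\alpha^{1-\nu}=p_0$.

\begin{thm}\label{th:main}
In every open system, the following holds almost surely.
\begin{itemize}
\item[(i)] If $p_0>\alpha$ or $a_->0$, then $\liminf\bar O=\Omega(a_-)$ and $\limsup\bar O=\Omega(a_+)$.
\item[(ii)] If $a_+<\nu$, then $\bar\Delta\to0$, $\bar R\to p_0$ and $\bar O-\bar R\to0$.
\item[(iii)] If $a_+>\max(\nu,0)$, then $\limsup(\bar O-\bar R)\ge(\Omega(a_+)-p_0)^2/4>0$. The same holds with $a_-$ and the lower limit.
\item[(iv)] $\liminf\bar R>0$ if and only if $a_+<1$. If $a_-\ge1$, then $\bar R\to0$.
\end{itemize}
\end{thm}

In (ii), the source that holds the channel may change over time. The theorem follows from a finite-horizon version, which is uniform over arrival rules.

\begin{thm}\label{th:finite}
Fix $a,\eta\in(0,1)$. In an open system, w.o.p.:
\begin{itemize}
\item[(a)] if $N(T)\le T^a$, then $\bar B(T)\le\Omega(a)+\eta$ and $\bar S(T)\ge c(a,p_0,\alpha)>0$;
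\item[(b)] if $N(\lfloor\eta T/2\rfloor)\ge T^a$, then $\bar B(T)\ge\alpha^{1-a}-\eta$;
\item[(c)] if $p_0>\alpha$, then $\bar B(T)\ge p_0-\eta$;
\item[(d)] if $a<\nu$ and $N(T)\le T^a$, then $\bar\Delta(T)\le\eta$.
\end{itemize}
\end{thm}

\begin{cor}\label{co:fixed}
Let $p_0>\alpha$ and $\delta>0$. Start $N$ sources at level $0$, with no arrivals, and let $N,T\to\infty$. If $T\ge N^{1/\nu+\delta}$, the collision rate tends to $0$ in probability. If $T\le N^{1/\nu-\delta}$, it exceeds a positive constant with probability tending to $1$.
\end{cor}

{\bf Proof of Theorem~\ref{th:main} and Corollary~\ref{co:fixed}:} We need two bounds that hold in every state:
\begin{equation}\label{eq:coll}
B-S\ge\frac{((B-p_0)^+)^2}4,\qquad S\le\frac{1-B}{1-p_0}\log\frac1{1-B}.
\end{equation}
The second follows from~\eqref{eq:basic}. For the first, let $y=(B-p_0)/2>0$, and take a minimal set of sources in which someone transmits with probability at least $y$. This probability is at most $y+p_0$. So someone outside the set transmits with probability at least $y$, independently. By Jensen's inequality, \eqref{eq:coll} also holds for $\bar B$ and $\bar S$.

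By the Borel--Cantelli lemma, almost surely $\bar O-\bar B\to0$, $\bar R-\bar S\to0$, and for all rational $a,\eta$ the statements (a)--(d) hold for all large $T$. If $a<a_-$, the hypothesis of (b) holds for all large $T$, and if $a<a_+$ it holds for infinitely many $T$. The hypothesis of (a) holds for all large $T$ if $a>a_+$, and for infinitely many if $a>a_-$. Part (i) now follows from (a)--(c) and the continuity of $\Omega$. Part (ii) follows from (d), and parts (iii) and (iv) from (a), (b) and~\eqref{eq:coll}. The corollary follows from (d), (b) and~\eqref{eq:coll}. \qed

\medskip
It remains to prove Theorem~\ref{th:finite}. Throughout, $T$ is large and we work on the overwhelming events of Lemmas~\ref{le:G} and~\ref{le:typical}. We apply Lemma~\ref{le:blocks} with $\ell,n\ge T^c$, so that w.o.p.\ its conclusion holds for all positions of the blocks in $[0,T]$ at once.

\subsection{Proof: Upper Bound on the Occupancy}

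\underline{Step 1: Occupancy.} Let $q=\Omega(a)$, take a tolerance $\epsilon$ with $4\epsilon<\min(\eta,1-q)$, and put $\rho=(q+2\epsilon)/\alpha$. Take $k_1$ from Lemma~\ref{le:chain}(ii), and let $\ell=\lfloor\sqrt{w_{k_1}}/2\rfloor$.

Suppose that $N(T)\le T^a$ and $\bar B(T)\ge q+4\epsilon$. By~\eqref{eq:sun}, at least $\epsilon T$ times are $(q+3\epsilon)$-high. Since $\ell^2T^a=o(T)$, one of them satisfies $t\ge\ell^2$, $N(t)=N(t-\ell^2)$ and $D(t)\le K^{7/8}$. Lemma~\ref{le:chain}(ii) gives $F_{k_1}(t)\le2K^2$. By~\eqref{eq:double}, $F_{k_1}\le6K^2$ throughout $[t-\ell^2,t]$, so all states in this interval are $\ell$-sparse. By Lemmas~\ref{le:sparse}(i) and~\ref{le:blocks}, the average of $B$ over $[t-\ell^2,t)$ is at most $\max(p_0,\alpha)+2\epsilon\le q+2\epsilon$. This contradicts the choice of $t$.

\underline{Step 2: Goodput.} Let $g=\min(G,1/G)$. By~\eqref{eq:basic}, $1-B\le\indic\{G\le p_0/2\}+2g/p_0$. So~\eqref{eq:invG} gives a constant $c_1\in(0,1)$ such that $\varphi=c_1(1-B)-g\le-C\cL(1/G)$. A closed system with $G(0)\ge\ell^{-1/2}$ thus has $\EE\bar\varphi(\ell)\le C\ell^{-1/2}$.

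Apply Lemma~\ref{le:blocks} with $\ell=\lfloor T^{(1-a)/2}\rfloor$. Together with Step 1, it shows that $N(T)\le T^a$ implies $\bar g(T)\ge2y$, where $y=c_1(1-\Omega(a))/4$. By~\eqref{eq:basic}, $g\le y+(1-p_0)^{-1/(yp_0)}S$. Hence $\bar S(T)\ge y(1-p_0)^{1/(yp_0)}$, which completes (a).

\subsection{Proof: Lower Bound on the Occupancy}

Fix $q\in(\alpha,\alpha^{1-a})$. We prove that w.o.p.
\begin{equation}\label{eq:fewlow}
\#\{t:\ t\text{ is }q\text{-low and }N(t)\ge T^a\}=o(T).
\end{equation}
With $q\ge\alpha^{1-a}-\eta/4$, this and~\eqref{eq:sun} give (b). Take a tolerance $\epsilon$ with $\rho=(q+\epsilon)/\alpha<\alpha^{-a}$.

\underline{Step 1: The extreme scales.} Since $F_K(0)=N(0)$ and $w_K\ge4T$, \eqref{eq:E1} gives
\begin{equation}\label{eq:top}
F_K(t)\ge N(t)/2-K^2\quad\text{for }t\le T.
\end{equation}
At a $q$-low time, $G(t-1)\le C$. As $F_K\le w_KG$, we get $N(t-1)\le CT$. So all $q$-low times but the last have $N(t)\le CT$, and all but $O(T/K)$ of these have $N(t)-N(t-1)\le K$. After discarding $o(T)$ times, we may assume that a time $t$ counted in~\eqref{eq:fewlow} satisfies
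\[
t\in\cT,\qquad t\ge T/K,\qquad F_0(t)\le2K,\qquad D(t)\le K^{7/8}.
\]
We show that no such time exists.

\underline{Step 2: Arrivals are negligible below the top scales.} Let $K-\sqrt K<k\le K-\sqrt K/2$. Then $F_k(t)\ge k^2$ by~\eqref{eq:top} and~\eqref{eq:alg}, and $n=\lfloor\alpha w_k/4\rfloor\le t$. On $[t-n,t]$, let $F_*$ and $F^*$ be the minimum and maximum of $F_k$, and let $U^*$ be the maximum of $U_k$. By~\eqref{eq:alg}, $F_k-\frac B\alpha F_{k-1}\ge(1-B)F_k-U_k/\alpha$. Since $t$ is $q$-low, \eqref{eq:E2} gives, for $t-n\le t_1\le t$,
\begin{multline*}
U_k(t)\ge U_k(t_1)+(1-\alpha)(N(t)-N(t_1))\\+(1-q)\frac{t-t_1}{w_k}F_*-\frac{U^*}4-o(F^*).
\end{multline*}
Taking $t_1$ where $U_k$ is maximal gives $U^*/4\le U_k(t)/3+o(F^*)$. Taking $t_1=t-n$ and using~\eqref{eq:double} then gives $U_k(t)\ge cF^*$.

By~\eqref{eq:alg}, it follows that $F_{k-1}(t)\ge(\alpha+(1-\alpha)c)F_k(t)$ at each of these scales. Moreover $F_k/w_k$ is nonincreasing in $k$. So for all $k\le K'=\lfloor K-\sqrt K\rfloor$,
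\[
F_k(t)/w_k\ge e^{c'\sqrt K}F_K(t)/w_K\ge2K^2N(t)/T .
\]

\underline{Step 3: Conclusion.} Lemma~\ref{le:chain}(i) now applies. With~\eqref{eq:alg}, it gives
\[
F_K(t)\le CK\alpha^{-K^{7/8}-\sqrt K}\rho^K=o(T^a).
\]
This contradicts~\eqref{eq:top} and proves~\eqref{eq:fewlow}.

\subsection{Proof: Admission Control}

Let $p_0>\alpha$, $\epsilon>0$ and $\ell\ge T^c$. Apply Lemma~\ref{le:blocks} to $\varphi=p_0-B$, using Theorem~\ref{th:floor} and Lemma~\ref{le:G}. We find that w.o.p., for all $\ell^2\le n\le t\le T$,
\begin{equation}\label{eq:window}
\frac1n\sum_{r=t-n}^{t-1}B(r)\ge p_0-3\epsilon-\frac{4\ell\,(N(t)-N(t-n))}n .
\end{equation}

\underline{Step 1: The floor with arrivals.} Fix $a'\in(\nu,1)$ and $\epsilon<\eta/5$ with $q=p_0-4\epsilon>\alpha$. Let $\ell=\lfloor T^{(1-a')/4}\rfloor$. All but $o(T)$ of the times with $N(t)<T^{a'}$ are preceded by $\ell^2$ slots without arrivals, so by~\eqref{eq:window} they are not $q$-low. By~\eqref{eq:fewlow} with $a'$ in place of $a$, only $o(T)$ of the other times are $q$-low. Now~\eqref{eq:sun} gives (c).

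\underline{Step 2: Most times are sparse.} Let $a<\nu$ and $N(T)\le T^a$. Choose $\rho\in(\alpha^{-a},p_0/\alpha)$ and the tolerance $\epsilon=(p_0-\alpha\rho)/5$. Take $k_1$ from Lemma~\ref{le:chain}(ii), and let $\ell=\lfloor\sqrt{w_{k_1}}/2\rfloor$. For each $n$, the last term of~\eqref{eq:window} sums over $t$ to at most $4\ell T^a$, and $K\ell T^a=o(T)$. So for all but $o(T)$ times,
\[
b_k(t)\ge p_0-4\epsilon=\alpha\rho+\epsilon\quad\text{for all }k>k_1\text{ with }w_k\le t.
\]
By Lemmas~\ref{le:typical} and~\ref{le:chain}(ii), the state is $\ell$-sparse at all but $o(T)$ times.

\underline{Step 3: Conclusion.} Cut $[0,T)$ into blocks of length $\ell$. For at least one of the $\ell$ possible offsets, all but a fraction $o(1)$ of the blocks start in an $\ell$-sparse state. Only a fraction $o(1)$ contain an arrival, and $G\ge\ell^{-1/2}$ throughout. Lemmas~\ref{le:sparse}(ii) and~\ref{le:blocks} give $\bar\Delta(T)\le\eta$. This proves (d) and completes the proof of Theorem~\ref{th:finite}. \qed

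\section{Numerical Examples}\label{sec:num}

We evaluate the formulas for the parameters of~\cite{cmb}, namely $\alpha=1/2$ and $p_0\in\{2/17,2/3\}$. These are asymptotic values and not simulation results.

For $p_0=2/3$, the critical exponent is $\nu=\log_2(4/3)\approx0.415$. A population growing like $t^{1/3}$ is absorbed, with limiting goodput $2/3$ and a vanishing collision rate. A population growing like $t^{1/2}$ is not. Its occupancy tends to $2^{-1/2}\approx0.707$, and this limit is the same for $p_0=2/17$.

For a fixed population and $p_0=2/3$, admission control sets in after about $N^{2.41}$ slots, which is about $2^{24}$ for $N=1024$. For $p_0=2/17$ and a polynomial horizon $T\ge N$, the occupancy is $\frac12N^{1/\log_2T}+o(1)$. This slow dependence on $T$ is consistent with the observation in~\cite{cmb} that the occupancy of $1024$ sources is still changing after $2^{30}$ slots.

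\section{Conclusion}\label{sec:conclu}

For $p_0>\alpha$ and unbounded backoff levels, the implicit admission control of exponential backoff absorbs any population with growth exponent below $\nu=1-\log p_0/\log\alpha$, however the arrivals are timed, and fails above it. Between that exponent and linear growth the channel remains useful, with limiting occupancy $\alpha^{1-a}$. Two quantities remain undetermined: the collision rate at $a=\nu$, and the exact goodput for $\nu<a<1$.

\end{document}
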